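\documentclass[letterpaper,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.5cm,vmargin=2.5cm]{geometry}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}

\title{Deriving Spatial Uniformity in Diffusively-Coupled Systems\\ from One Pointwise Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Shafi's criterion for spatial uniformity in compartmental ODE models where each species diffuses over its own graph. The criterion asks for a positive definite matrix $P$ that satisfies a Lyapunov inequality on a convex set and one semidefinite constraint for each diffusing species. It yields exponential synchronization of the solutions that remain in that set. We observe that each constraint forces a row of $P$ to vanish off the diagonal. The criterion then follows by summing one inequality in $\mathbb{R}^n$ over the compartments, without Kronecker products or matrix factorizations. The same proof covers directed graphs, for which the extra symmetry hypothesis imposed earlier is redundant. After a ring oscillator example, we integrate the same inequality to obtain the criterion for reaction-diffusion PDEs with zero-flux boundary conditions.
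\end{abstract}

\section{Introduction}
Diffusion between identical subsystems can synchronize them, as in coupled oscillator circuits \cite{GeEtAl,Hale}, or create spatial patterns, as in Turing's model of morphogenesis \cite{Turing}. Early conditions excluding patterns compared a Lipschitz constant of the reaction with the spectral gap of the diffusion \cite{Othmer,ConwayEtAl}. Arcak \cite{Arcak} replaced the Lipschitz bound by a Lyapunov inequality for the Jacobian. Shafi \cite[Propositions 2.1 and 4.2]{Shafi} extended this criterion so that each species may have its own graph or elliptic operator. Related conditions have since been developed in terms of contraction \cite{ShafiEtAl,AminzareEtAl,CisnerosEtAl}.

In Section 2 we prove Shafi's criterion for ODEs. The main work in the original proof, as in \cite{Arcak}, is to estimate the diffusion term under a weight $P$ that appears to mix the species. That term is symmetrized, a matrix is factored for each species, the state is transformed by each factor, and a vector form of the spectral gap inequality is applied before transforming back. These steps are carried out once with Kronecker products and again with elliptic operators, and they are modified for directed graphs. Another route for ODEs is the theorem of Wu and Chua \cite{WuChua}, in its form for several networks \cite[Theorem 3.1]{Wu}. It requires a Lyapunov argument for the whole network and then the verification of a semidefinite inequality between Kronecker products.

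Our observation is that, under Shafi's hypotheses, $P$ cannot mix a diffusing species with any other species. A $2\times2$ determinant shows this. The diffusion estimate then reduces to the variational definition of the second eigenvalue, and undirected graphs, directed graphs and PDEs all follow from one pointwise inequality, (\ref{eq:point}) below. The other ingredients are known. The Lyapunov function and the comparison with the reaction at the mean state are those of \cite{Arcak,Shafi}, and the mean value step goes back at least to Demidovich (see \cite{PavlovEtAl}). Estimating one species at a time is familiar when $P$ is \emph{assumed} diagonal \cite{LuChen}. It is also standard that a zero diagonal entry of a semidefinite matrix forces a zero row \cite{HornJohnson}, but we have not seen this fact applied to the criterion.

Section 3 uses the structure of $P$ to evaluate the criterion for a ring oscillator. Section 4 treats reaction-diffusion PDEs, and Section 5 concludes. Our statements spell out two assumptions that the proofs in \cite{Shafi} use: ODE solutions remain in the set where the Jacobian is controlled, and the Neumann condition means zero flux. We show by examples that both are needed.

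\section{Spatial uniformity in compartmental ODEs}
Consider $N\ge2$ compartments with states $x_i\in\mathbb{R}^n$, and collect the values of species $k$ in the vector $x^{(k)}=(x_{1,k},\ldots,x_{N,k})^T$. The model is
\begin{equation}
\dot x_{i,k}=f(x_i)_k-\big(L_kx^{(k)}\big)_i,\qquad i=1,\ldots,N,\quad k=1,\ldots,n,
\label{eq:ode}
\end{equation}
where $f$ is continuously differentiable on an open subset of $\mathbb{R}^n$, with Jacobian $J$. Each $L_k$ is a generalized graph Laplacian, that is, a symmetric positive semidefinite matrix with $L_k1_N=0$. Edge weights may have either sign, and $L_k=0$ if species $k$ does not diffuse. The second smallest eigenvalue $\lambda_2^{(k)}$ of $L_k$ satisfies
\begin{equation}
z^TL_kz\ge\lambda_2^{(k)}|z|^2\qquad\text{for all }z\perp1_N.
\label{eq:gap}
\end{equation}
Write $\Lambda=\diag(\lambda_2^{(1)},\ldots,\lambda_2^{(n)})$ and $E_k=e_ke_k^T$, where $e_k$ is the $k$-th coordinate vector of $\mathbb{R}^n$. Let $\bar x=\frac1N\sum_ix_i$ and $\tilde x_i=x_i-\bar x$.

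\begin{proposition}[Shafi]\label{prop:ode}
Let $\mathcal{X}$ be a convex subset of the domain of $f$, and let $P=P^T\succ0$ and $\epsilon>0$ satisfy
\begin{align}
P(J(x)-\Lambda)+(J(x)-\Lambda)^TP&\preceq-\epsilon I &&\text{for all }x\in\mathcal{X},\label{eq:c1}\\
PE_k+E_kP&\succeq0 &&\text{whenever }L_k\ne0.\label{eq:c2}
\end{align}
If a solution of (\ref{eq:ode}) has $x_i(t)\in\mathcal{X}$ for all $i$ and all $t\ge0$, then $V=\sum_i\tilde x_i^TP\tilde x_i$ obeys
\begin{equation}
V(t)\le e^{-\epsilon t/\lambda_{\max}(P)}\,V(0).
\label{eq:decay}
\end{equation}
In particular, every difference $x_{i,k}(t)-x_{j,k}(t)$ tends to zero exponentially.
\end{proposition}

\begin{proof}
Suppose $L_k\ne0$ and $l\ne k$. The principal submatrix of $PE_k+E_kP$ on the indices $k,l$ is
\[
\begin{bmatrix}2P_{kk}&P_{kl}\\P_{kl}&0\end{bmatrix}.
\]
Its determinant $-P_{kl}^2$ is nonnegative by (\ref{eq:c2}), so $P_{kl}=0$. Thus $(Pu)_k=P_{kk}u_k$ for every $u\in\mathbb{R}^n$.

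Let $a,b\in\mathcal{X}$ and $u=a-b$, and let $d\in\mathbb{R}^n$ have $d_k=0$ whenever $L_k=0$. Then $d-\Lambda u$ also vanishes in those coordinates. The mean value theorem for $s\mapsto u^TPf(b+su)$ gives a point $c\in\mathcal{X}$ with $u^TP(f(a)-f(b))=u^TPJ(c)u$. By (\ref{eq:c1}) and the first paragraph,
\begin{equation}
\begin{aligned}
u^TP\big(f(a)-d-f(b)\big)&=u^TP\big(J(c)-\Lambda\big)u-(Pu)^T(d-\Lambda u)\\
&\le-\frac\epsilon2|u|^2-\sum_kP_{kk}\big(u_kd_k-\lambda_2^{(k)}u_k^2\big).
\end{aligned}
\label{eq:point}
\end{equation}

Take $a=x_i$, $b=\bar x$ and $d_k=(L_kx^{(k)})_i=(L_k\tilde x^{(k)})_i$, and sum over $i$. The left side becomes $\sum_i\tilde x_i^TP(\dot x_i-f(\bar x))$. This equals $\frac12\dot V$, because $\sum_i\tilde x_i=0$ allows us to replace $f(\bar x)$ by $\dot{\bar x}$. Hence, by (\ref{eq:gap}),
\[
\frac12\dot V\le-\frac\epsilon2\sum_i|\tilde x_i|^2-\sum_kP_{kk}\Big((\tilde x^{(k)})^TL_k\tilde x^{(k)}-\lambda_2^{(k)}|\tilde x^{(k)}|^2\Big)\le-\frac{\epsilon}{2\lambda_{\max}(P)}V,
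\]
which gives (\ref{eq:decay}).
\end{proof}

The requirement that the solution remain in $\mathcal{X}$ is explicit in \cite[Theorem 4]{Arcak} and implicit in \cite[Proposition 2.1]{Shafi}. To see that it is needed, take $n=1$, $f(x)=x-x^3$, and two compartments joined by an edge of weight $3/8$. Conditions (\ref{eq:c1})--(\ref{eq:c2}) hold on $\mathcal{X}=[1,\infty)$ with $P=1$, yet $(\frac12,-\frac12)$ is an equilibrium.

The proof never used the symmetry of $L_k$, so it has also established the directed case.

\begin{corollary}\label{cor:directed}
Proposition \ref{prop:ode} holds for arbitrary real matrices $L_k$ with $L_k1_N=0$, if $\lambda_2^{(k)}$ denotes any real number satisfying (\ref{eq:gap}), taken to be zero when $L_k=0$.
\end{corollary}

For directed graphs, \cite{Shafi} adds the hypothesis that $PE_k$ is symmetric. This turns out to be the same as (\ref{eq:c2}).

\begin{corollary}\label{cor:pattern}
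For $P=P^T\succ0$ and any $k$, the following are equivalent: (i) $PE_k+E_kP\succeq0$; (ii) $P_{kl}=0$ for all $l\ne k$; (iii) $PE_k$ is symmetric.
\end{corollary}

\begin{proof}
We showed above that (i) implies (ii). Under (ii), $PE_k=P_{kk}E_k$, which gives (i) and (iii). Since $PE_k$ vanishes outside its $k$-th column, (iii) implies (ii).
\end{proof}

In the linear matrix inequality tests of \cite{Shafi}, the constraints (\ref{eq:c2}) can therefore be replaced, without loss, by prescribed zeros in $P$.

\section{Ring Oscillator Example}
This section is an illustration and is not used elsewhere. The three-stage ring oscillator of \cite{GeEtAl,Shafi} has
\[
f(x)_k=-\eta_kx_k+\sigma_k\alpha_k\tanh(\beta_kx_{k-1}),\qquad(\sigma_1,\sigma_2,\sigma_3)=(-1,1,1),
\]
with positive parameters $\eta_k,\alpha_k,\beta_k$ and indices modulo $3$. Couple copies of it over undirected graphs as in (\ref{eq:ode}), and put $a_k=\eta_k+\lambda_2^{(k)}$. We claim that (\ref{eq:c1})--(\ref{eq:c2}) can be satisfied on $\mathcal{X}=\mathbb{R}^3$, so that the circuits synchronize, if
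\begin{equation}
\gamma^3:=\prod_{k=1}^3\frac{\alpha_k\beta_k}{a_k}<2\sqrt2.
\label{eq:ring}
\end{equation}
When at least two of the $L_k$ are nonzero, we claim that they can be satisfied on $\mathbb{R}^3$ only in this case.

The definition of $\gamma$ lets us choose $\delta_k>0$ with $\delta_k\alpha_k\beta_k=\gamma a_k\delta_{k-1}$. Write a positive diagonal matrix as $P=\diag(q_k\delta_k^2/a_k)$, and set $y_k=\delta_ku_k$ and $s_k=\sech^2(\beta_kx_{k-1})\in(0,1]$. Then
\begin{equation}
u^TP(J(x)-\Lambda)u=\sum_kq_k\big(-y_k^2+\gamma\sigma_ks_ky_ky_{k-1}\big).
\label{eq:form}
\end{equation}
For sufficiency, take $q_k=1$. The form is affine in $s$, so it is enough to check $s\in\{0,1\}^3$. The largest eigenvalue of the form $\sum_k\sigma_ks_ky_ky_{k-1}$ is $0$, $1/2$, $1/\sqrt2$ or $1/2$ when zero, one, two or three of the $s_k$ equal $1$. Thus $\gamma<\sqrt2$ suffices.

For necessity, Corollary \ref{cor:pattern} shows that $P$ must be diagonal. Take $s_k=s_{k+1}=1$ and let $s_{k-1}\to0$. By (\ref{eq:c1}), the form (\ref{eq:form}) is negative definite in the limit, and maximizing over $y_{k-1}$ and $y_{k+1}$ gives
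\[
\gamma^2\Big(\frac{q_k}{q_{k-1}}+\frac{q_{k+1}}{q_k}\Big)<4.
\]
The three ratios $q_k/q_{k-1}$ have product $1$, so their sum is at least $3$. Summing over $k$ yields $\gamma^2<2$.

The example in \cite{Shafi} states (\ref{eq:ring}) with the constant $\sec^3(\pi/3)=8$. However, the cyclic matrix used there has order six, and for that order the secant criterion \cite{ArcakSontag} gives $\sec^6(\pi/6)=64/27<2\sqrt2$. Our necessity claim concerns only conditions (\ref{eq:c1})--(\ref{eq:c2}). It does not limit the input-output method of \cite{GeEtAl}.

\section{Spatial uniformity in reaction-diffusion equations}
Let $\Omega\subset\mathbb{R}^r$ be a bounded connected domain with smooth boundary and outward normal $\nu$. Now let $L_kv=-\nabla\cdot(A_k(\xi)\nabla v)$, where the matrix field $A_k$ is symmetric, bounded and uniformly positive definite. We also allow $A_k\equiv0$ for a species that does not diffuse. Consider
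\begin{equation}
\partial_tx_k=f(x)_k-L_kx_k\ \text{ in }\Omega,\qquad(A_k\nabla x_k)\cdot\nu=0\ \text{ on }\partial\Omega,\qquad k=1,\ldots,n.
\label{eq:pde}
\end{equation}
The second Neumann eigenvalue of $L_k$ has the usual variational definition \cite[Chapter 1]{Henrot}:
\begin{equation}
\lambda_2^{(k)}=\min\Big\{\int_\Omega\nabla v\cdot A_k\nabla v\ :\ v\in H^1(\Omega),\ \int_\Omega v=0,\ \int_\Omega v^2=1\Big\}.
\label{eq:rayleigh}
\end{equation}

As in \cite{Shafi}, we take a classical solution as given. We use only that $t\mapsto x(t,\cdot)$ is continuous into $L^2(\Omega)$, and that for $t>0$ it is differentiable there and Green's formula applies to each $L_kx_k$. Put $\bar x=|\Omega|^{-1}\int_\Omega x$ and $\tilde x=x-\bar x$. Green's formula and (\ref{eq:rayleigh}) give the counterpart of (\ref{eq:gap}):
\begin{equation}
\int_\Omega\tilde x_k\,L_kx_k=\int_\Omega\nabla\tilde x_k\cdot A_k\nabla\tilde x_k\ge\lambda_2^{(k)}\int_\Omega\tilde x_k^2.
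\label{eq:poincare}
\end{equation}
Recall also that if $x$ takes values in a convex set $\mathcal{X}\subseteq\mathbb{R}^n$, closed or not, then $\bar x\in\mathcal{X}$. (Otherwise $\mathcal{X}$ lies on one side of a hyperplane through $\bar x$. Then $x$ lies in that hyperplane almost everywhere, and induction on the dimension gives a contradiction.)

\begin{proposition}[Shafi]\label{prop:pde}
Let a convex set $\mathcal{X}$, a matrix $P=P^T\succ0$ and a constant $\epsilon>0$ satisfy (\ref{eq:c1})--(\ref{eq:c2}), with the eigenvalues (\ref{eq:rayleigh}). For every classical solution $x:[0,\infty)\times\Omega\to\mathcal{X}$ of (\ref{eq:pde}), the quantity $V=\int_\Omega\tilde x^TP\tilde x$ obeys (\ref{eq:decay}). In particular, $\|x(t,\cdot)-\bar x(t)\|_{L^2(\Omega)}$ tends to zero exponentially.
\end{proposition}

\begin{proof}
Inequality (\ref{eq:point}) concerns only vectors in $\mathbb{R}^n$, so it holds here unchanged. Take $a=x(t,\xi)$, $b=\bar x(t)$ and $d_k=L_kx_k(t,\xi)$, and integrate over $\Omega$. Using $\int_\Omega\tilde x=0$ and (\ref{eq:poincare}), we obtain
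\[
\frac12\dot V=\int_\Omega\tilde x^TP\big(\partial_tx-f(\bar x)\big)\le-\frac\epsilon2\int_\Omega|\tilde x|^2\le-\frac{\epsilon}{2\lambda_{\max}(P)}V.\qedhere
\]
\end{proof}

The boundary condition is printed in \cite{Shafi} as $\nabla x_k\cdot\nu=0$. This agrees with (\ref{eq:pde}) when $A_k(\xi)$ is a positive multiple of the identity. For general $A_k$, the integration by parts in \cite{Shafi} needs the zero-flux condition in (\ref{eq:pde}). The following example shows that Proposition \ref{prop:pde} would be false with the printed condition.

Let $\Omega$ be the unit disk, with polar coordinates $(\rho,\theta)$, and let $\mu$ be the second Neumann eigenvalue of $-\Delta$. It has an eigenfunction $v=\phi(\rho)\cos\theta$, where $\phi$ is the Bessel function of order one, scaled so that its first maximum is at $\rho=1$. On the closed disk,
\[
\partial_1v=\phi'(\rho)\cos^2\theta+\rho^{-1}\phi(\rho)\sin^2\theta>0\qquad\text{wherever }\xi_2\ne0.
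\]
Choose a smooth nonzero function $\chi\ge0$ supported in $[\frac13,\frac23]$, and set
\[
n=1,\qquad f(x)=\mu x,\qquad A_1=\diag\big(1+\chi(\xi_2)/\partial_1v,\ 1\big),
\]
reading the quotient as zero where $\chi(\xi_2)=0$. Then $A_1\nabla v=\nabla v+(\chi(\xi_2),0)^T$, so $L_1v=\mu v$. Thus $v$ is a nonuniform steady state with $\nabla v\cdot\nu=0$.

On the other hand, $A_1\succeq I$ gives $\lambda_2^{(1)}\ge\mu$. If equality held, a minimizer $\psi$ in (\ref{eq:rayleigh}) would be a Neumann eigenfunction of $-\Delta$ with $\partial_1\psi=0$ on an open set, and hence everywhere by analyticity. Its boundary condition would read $\xi_2\psi'(\xi_2)=0$, making $\psi$ constant, which is impossible. So $\lambda_2^{(1)}>\mu$, and (\ref{eq:c1})--(\ref{eq:c2}) hold on $\mathbb{R}$ with $P=1$.

\section{Conclusion}
The semidefinite constraints in Shafi's criterion say exactly that $P$ has no off-diagonal entries in the rows of the diffusing species. This gives the pointwise inequality (\ref{eq:point}). For solutions that remain in $\mathcal{X}$, summing it proves the criterion on undirected and directed graphs, and integrating it proves the criterion for PDEs with zero flux. The simplification relies on having one constraint for each diffusing species. It does not replace the proof of Arcak's theorem for a common graph and a diffusion matrix $D$, where the single constraint $PD+D^TP\succeq0$ does allow $P$ to mix diffusing species.

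\end{document}
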